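# Decoupling of bootstrapped integral curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence tube for the integral curve of a kernel-estimated vector field can be obtained by resampling the data and solving the evolution equation again. We determine what this procedure does when the bandwidth $h$ tends to zero. For a field observed with noise at $n$ points of $\mathbb R^d$, with $nh^{d+1/3}\to\infty$, the bootstrap is consistent if and only if $nh^{d+1}\to\infty$. At the threshold its law converges to a random measure carried by a stochastic flow. Below the threshold the bootstrapped curves become independent of the curve they are meant to surround. Under a nondegeneracy condition, a nominal $1-\alpha$ tube then has limiting coverage $\Phi(z_{1-\alpha}/\sqrt2)$, whatever the field, the kernel and the dimension, so that 95% becomes 87.8%. The exponent $1/3$ is sharp for this formula. We also give a resampling scheme that works in all three regimes, and parallel results for gradient lines of a density.

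**Keywords and phrases:** Bootstrap inconsistency, confidence tube, gradient line, integral curve, stochastic flow, vector field.

## 1. Introduction

Let $v_0$ be a vector field on $\mathbb R^d$, $d\ge2$, and let $\gamma_0$ solve the evolution equation

$$\dot\gamma=v_0(\gamma)\quad\text{and}\quad\gamma(0)=x_0. \tag{1.1}$$

Substituting a kernel estimate for $v_0$ gives the empirical integral curve $\hat\gamma$, which is used in tractography and in modal clustering. Wei and Panaretos (2018) assess its uncertainty by reweighting the sample and integrating the equation afresh. They justify this for bandwidths bounded away from zero. They argue heuristically that a valid bootstrap is unlikely when $h\to0$, because the estimated field then has no tight limit.

Inference with a vanishing bandwidth has so far rested on linearizing (1.1). Koltchinskii, Sakhanenko and Cai (2007) prove a Gaussian limit for $\hat\gamma$ when $nh^{d+2}\to\infty$. Under the same condition, up to logarithms, Chang, Hu and Mostajeran (2026) obtain tubes by perturbing the linearized equation, and Oh and Sakhanenko (2026) obtain a joint Gaussian limit for several curves estimated from common data. For gradient lines, Arias-Castro and Qiao (2026) base smoothed-bootstrap bands on a limit theorem that requires $nh^{d+4}/\log n\to\infty$. In all of these settings the error of the curve is much smaller than $h$.

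This leaves out a distinctive feature of the procedure of Wei and Panaretos. A curve depends only on the observations within distance $h$ of it, so each bootstrapped curve selects the data it will use. *What does the bootstrap estimate once its curves can wander away from the observations that produced $\hat\gamma$?*

We answer this by finding the joint limit of $\hat\gamma$ and any number of its replicates (Section 2). The answer, derived in Section 3, is summarized below for a noisy vector field and the multinomial bootstrap.

| Bandwidth | Bootstrap distribution | Limiting coverage of a 95% tube |
|---|---|---|
| $nh^{d+1}\to\infty$ | consistent | 95% |
| $nh^{d+1}\to c\in(0,\infty)$ | random in the limit | not computed |
| $nh^{d+1}\to0$, $nh^{d+1/3}\to\infty$ | replicates independent of $\hat\gamma$ | 87.8% |
| $nh^{d+1/3}\to0$ | analyzed in an example | can be 0% or 100% |

The failure is not caused by a missed bias. The bootstrap reproduces the leading bias of $\hat\gamma$ exactly, and it also fails for asymptotically unbiased functionals of the curve. We then repair the procedure (Section 4) and return to two examples of Wei and Panaretos (Section 5). Appendix A lists the results we quote, and Appendix B contains the proofs.

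Our probabilistic ideas come from the theory of motion in random fields. The threshold scaling is that of Kesten and Papanicolaou (1979), and the drift and covariance of a single curve have the form they found. Limits of this kind for entire flows are treated by Kunita (1990). Gu, Komorowski and Ryzhik (2018) prove asymptotic independence of particles with different starting points. Our curves start at the same point, follow different but correlated nonstationary fields, and run beyond the Kesten–Papanicolaou time scale. The closest statistical phenomena concern semiparametric estimators with small bandwidths, for which the bootstrap can inflate a variance (Cattaneo, Crump and Jansson, 2014) and reproduce a nonlinear bias (Cattaneo and Jansson, 2018).

## 2. Asymptotic theory for the bootstrapped curves

### 2.1. Notation

Let $K$ be a smooth radial kernel, supported in the unit ball, with $\int K=1$. We consider two models, indexed by $q\in\{0,1\}$. In both, the observations are i.i.d. and $X_i$ has density $f$.

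1. In the *regression model* ($q=0$) we observe $(X_i,V_i)\in\mathbb R^d\times\mathbb R^d$ and set
$$\hat v(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)V_i .$$
Here $v_0(x)=f(x)E(V\mid X=x)$ and $S(x)=f(x)E(VV^\top\mid X=x)$. The usual case is $f=1$.
2. In the *gradient model* ($q=1$) we observe $X_i$ and set
$$\hat v(x)=\frac1{nh^{d+1}}\sum_{i=1}^n\nabla K\Big(\frac{x-X_i}h\Big).$$
Here $v_0=\nabla f$ and $S=fI_d$.

A bootstrapped field multiplies the $i$th summand by a weight. The weights are either multinomial, in which case we put $\tau=1$, or of the form $\psi_i/\bar\psi$. The $\psi_i\ge0$ are i.i.d. with mean one, variance $\tau^2>0$ and finite moments of all orders.

Write $\hat\gamma^0=\hat\gamma$, and let $\hat\gamma^1,\hat\gamma^2,\dots$ be the curves obtained from independent sets of weights. Put $m_0=1$ and $m_j=1+\tau^2$ for $j\ge1$. We write $\mathcal L^*$ for a law given the data, $\|\cdot\|$ for the supremum norm in time, and $d_{BL}$ for the bounded Lipschitz distance between laws on $C([0,T],\mathbb R^d)$.

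Three scales will appear:

$$\varepsilon=(nh^{d+2q})^{-1/2},\qquad \sigma=\varepsilon\sqrt h,\qquad \lambda_n=\frac\sigma h=\frac{\varepsilon^2}\sigma=(nh^{d+2q+1})^{-1/2}.$$

They are the noise level of the field, the noise level of the curve, and the latter measured in bandwidths.

**Assumption A1.** The curve $\gamma_0$ is injective on $[0,T]$. On a neighborhood of its image, $v_0$ is $C^2$ and $S$ is Lipschitz and positive definite. In the regression model, $f(x)E(|V|^k\mid X=x)$ is bounded there for every $k$.

**Assumption A2.** $h\to0$ and $nh^{d+2q+1/3}\to\infty$. The second condition says that $\varepsilon^4=o(\sigma)$.

Our target is the scale-space curve $\gamma_h$, the integral curve of $v_h=E\hat v$ from $x_0$. Since $\|\gamma_h-\gamma_0\|=O(h^2)$, it may be replaced by $\gamma_0$ throughout whenever $nh^{d+2q+3}\to0$.

### 2.2. Asymptotics in the three regimes

Let $\rho=K*K$. Put $R_t(u)=\rho(u)S(\gamma_0(t))$ if $q=0$, and $R_t(u)=-f(\gamma_0(t))\nabla^2\rho(u)$ if $q=1$. Define $J(t)=Dv_0(\gamma_0(t))$ and

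$$A_t(u)=\int_{\mathbb R}R_t(u+\theta\dot\gamma_0(t))\,d\theta,\qquad b(t)=-\Big(\int|\nabla^qK|^2\Big)\frac{S(\gamma_0(t))\dot\gamma_0(t)}{|\dot\gamma_0(t)|^2}.$$

The function $A_t$ is a smooth, even covariance kernel with symmetric matrix values. It vanishes when the component of $u$ normal to $\dot\gamma_0(t)$ has length at least 2. The matrix $A_t(0)$ is positive definite on the normal space, and on all of $\mathbb R^d$ if $q=0$.

With $\beta$ a standard Brownian motion, let

$$\dot B=JB+b,\qquad dZ=JZ\,dt+A_t(0)^{1/2}d\beta,\qquad B(0)=Z(0)=0 .$$

Note that $B\not\equiv0$. Let $Z^1,Z^2,\dots$ be independent copies of $Z$, and put $Z^0=0$. Independently, let $\mathbb W$ be a centered Gaussian field with

$$E\,\mathbb W(t,u)\mathbb W(t',u')^\top=\int_0^{t\wedge t'}A_s(u-u')\,ds .$$

**Theorem 1.** Suppose A1 and A2 hold and $\lambda_n\to\lambda\in[0,\infty]$. For every $M$, jointly over $j=0,\dots,M$ in $C([0,T],\mathbb R^d)$,

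$$\frac{\hat\gamma^j-\gamma_h}\sigma-m_j\lambda_nB\ \xrightarrow{d}\ N^j+\tau Z^j .$$

Each $N^j$ has the law of $Z$, and their dependence is as follows.

(a) If $\lambda=0$, all the $N^j$ are equal, and independent of $Z^1,Z^2,\dots$.

(b) If $0<\lambda<\infty$, then $N^j(0)=0$ and
$$dN^j=JN^j\,dt+\mathbb W(dt,\lambda\xi^j(t)),\qquad \xi^j=m_j\lambda B+N^j+\tau Z^j. \tag{2.1}$$

(c) If $\lambda=\infty$, the processes $N^0,N^1,\dots,Z^1,Z^2,\dots$ are independent.

The process $Z^j$ is the noise added by the weights, and $N^j$ is the sampling noise that the $j$th curve meets along its way. The bootstrap relies on the sampling noise canceling in $\hat\gamma^j-\hat\gamma^0$. In case (c) it does not cancel at all, because each curve passes through a different part of the sample.

## 3. Bootstrapping with a vanishing bandwidth

Call the bootstrap *consistent* if

$$d_{BL}\Big(\mathcal L^*\Big(\frac{\hat\gamma^1-\hat\gamma^0}{\tau\sigma}\Big),\ \mathcal L\Big(\frac{\hat\gamma^0-\gamma_h}\sigma\Big)\Big)\xrightarrow{p}0 .$$

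**Theorem 2.** Under A1 and A2, the bootstrap is consistent if and only if $nh^{d+2q+1}\to\infty$. If $\lambda_n\to\lambda\in(0,\infty)$, the conditional law above converges in distribution to $\mathcal L((\xi^1-\xi^0)/\tau\mid\mathbb W)$, and this random measure is not almost surely constant.

The limit has a physical description. Given $\mathbb W$, the law of $\xi^1(t)$ is the concentration of a diffusing dye in a velocity field that is white in time, as in the model of Kraichnan (1968). The estimate $\xi^0$ is a nondiffusing particle released with the dye.

Now let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\hat\gamma^1-\hat\gamma^0\|/\tau$. For $\tau=1$ this is the radius in Algorithm 1 of Wei and Panaretos (2018), with one bandwidth and infinitely many replicates. The coverage of the tube is

$$\mathrm{cov}_n=P(\|\hat\gamma^0-\gamma_h\|\le\hat c_\alpha).$$

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

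**Theorem 3.** Suppose A1 and A2 hold, and let $0<\alpha<1$.

(a) If $\lambda_n\to0$, then $\mathrm{cov}_n\to1-\alpha$.

(b) If $\lambda_n\to\infty$, then $\mathrm{cov}_n\to0$ when $\tau<1$ and $\mathrm{cov}_n\to1$ when $\tau>1$.

(c) Let $\lambda_n\to\infty$ and $\tau=1$. Suppose that $|B|$ has a unique maximizer $t_*$ and that $B(t_*)^\top Z(t_*)$ has positive variance, which is automatic if $q=0$. Then
$$\mathrm{cov}_n\to\Phi\big(z_{1-\alpha}/\sqrt2\big).$$

In case (c), nominal levels of 95% and 99% give coverages of 87.8% and 95.0%. Parts (b) and (c) persist if the tube is made uniform over finitely many bandwidths $h,a_1h,\dots,a_kh$ with fixed $a_i>1$. Indeed, by Theorem 1 the errors at $a_ih$ are smaller by the factor $a_i^{-d-2q}+o_P(1)$, so both suprema are attained at $h$ with probability tending to one.

One may care about where the curve goes but not about its timing. If $\dot\gamma_0$ is an eigenvector of $S$ along the curve, then $B(t)$ is parallel to $\dot\gamma_0(t)$ and the bias is only a delay. This holds for gradient lines and for regression with isotropic errors. The bootstrap still fails in this situation, but in the opposite direction.

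**Theorem 4.** Suppose A1 and A2 hold, $\lambda_n\to\infty$, $\tau=1$, and $B(t)$ is parallel to $\dot\gamma_0(t)$ for all $t$. Fix a hyperplane that $\gamma_0$ meets only once, transversally, at a time $t_1\in(0,T)$. Let $\pi(\gamma)$ be the first point at which a curve $\gamma$ meets it.

Then $(\pi(\hat\gamma^0)-\pi(\gamma_h))/\sigma$ has a centered Gaussian limit of rank $d-1$. However, for every $\alpha<1/2$, the ball around $\pi(\hat\gamma^0)$ whose radius is the conditional $(1-\alpha)$-quantile of $|\pi(\hat\gamma^1)-\pi(\hat\gamma^0)|$ contains $\pi(\gamma_h)$ with probability tending to one.

Finally, the exponent in A2 marks a second transition.

**Theorem 5.** In the regression model, let $f=1$ near the curve and $V=e_1+\omega\zeta$, where $\zeta\sim N(0,I_d)$ is independent of $X$. Use multinomial weights, and put $\kappa_i=\int K^i$. Suppose that $nh^{d+1/3}\to0$ and that $nh^{d+a}\to\infty$ for some $a>0$. Then, for every sufficiently small fixed $\omega>0$,

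$$\mathrm{cov}_n\to0\ \text{ if }4\kappa_2^2<3\kappa_3,\qquad \mathrm{cov}_n\to1\ \text{ if }4\kappa_2^2>3\kappa_3 .$$

Both cases occur. The ratio $\kappa_3/\kappa_2^2$ is close to 1 for nearly flat kernels, and close to $(4/3)^{d/2}$ for nearly Gaussian ones. With a nearly Gaussian kernel and $d=3$, the coverage in this example therefore falls from 95% to 87.8% at $h\asymp n^{-1/4}$, and to zero at $h\asymp n^{-3/10}$.

## 4. A bootstrap for all three regimes

By Theorem 1, the weights add a bias proportional to $\tau^2$ and a fluctuation proportional to $\tau$. The troublesome terms $N^j$ do not grow with $\tau$. This suggests using highly variable weights and scaling the two effects separately. Define

$$D^*=\frac{\hat\gamma^1-\hat\gamma^2}{\sqrt2\,\tau}+\frac{\hat\gamma^1-\hat\gamma^0}{\tau^2}.$$

A convenient choice is *thinning*, in which $\psi_i=1+\tau^2$ with probability $1/(1+\tau^2)$ and $\psi_i=0$ otherwise. This amounts to subsampling without changing the bandwidth.

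**Theorem 6.** Under A1 and A2, with no further condition on $\lambda_n$, every fixed weight distribution with $\tau\ge1$ satisfies

$$\limsup_{n\to\infty}E\,d_{BL}\Big(\mathcal L^*\Big(\frac{D^*}\sigma\Big),\ \mathcal L\Big(\frac{\hat\gamma^0-\gamma_h}\sigma\Big)\Big)\le\frac{5E\|Z\|}\tau .$$

For thinning with integers $\tau=\tau_n\to\infty$ sufficiently slowly, the distance tends to zero in probability. In the regression model, the tube whose radius is the conditional $(1-\alpha)$-quantile of $\|D^*\|$ then has limiting coverage $1-\alpha$.

Like the original procedure, this one requires only a solver for the evolution equation. It uses no pilot bandwidth and no estimate of $J$, $A_t$ or $B$.

## 5. Applications

### 5.1. Gradient lines

For $q=1$ the threshold in Theorem 2 is $nh^{d+3}\to\infty$. The usual density estimation bandwidth $h\asymp n^{-1/(d+4)}$ satisfies it, and also satisfies $nh^{d+5}\to0$. At this bandwidth the ordinary bootstrap therefore gives asymptotically exact tubes for the true gradient line $\gamma_0$. This is so although the estimated Hessian is inconsistent and the limit theorem of Arias-Castro and Qiao (2026) does not apply.

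### 5.2. Noisy vector fields

Wei and Panaretos (2018, Section 5.2) consider the circular field $(-x_2,x_1)/|x|$, sampled uniformly on $[-4,4]^2$ with noise $\frac12N(0,I_2)$. They take $x_0=(3,0)$ and $T=10$. Normalize the estimator by the area of the square. Then A1 holds and $B(t)$ is a negative multiple of $t\dot\gamma_0(t)$, so the geometric hypotheses of Theorems 3(c) and 4 hold.

Their kernel is Gaussian, which our theorems do not cover. As a rough guide, inserting it into $A_t(0)$ with $n=200$ gives a radial standard deviation of $0.48/\sqrt h$ at time $T$. This equals $h$ near $h=0.6$, in the middle of their range of bandwidths from 0.1 to 1.

## 6. Future work

We have not computed the coverage at the threshold, or determined how fast $\tau_n$ may grow in Theorem 6. It would also be useful to treat a continuum of vanishing bandwidths. Below the threshold, curves with nearby bandwidths should decouple from one another as the replicates do, which would make the scale-space surface $(t,h)\mapsto\hat\gamma(t,h)$ rough in $h$.

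## Appendix A: Background results

We use the following facts.

**(F1)** For each $n\le\infty$, let $\Theta_n^1,\Theta_n^2,\dots$ be conditionally i.i.d. elements of a Polish space with conditional law $\nu_n$. If $(\Theta_n^j)_{j\le M}\xrightarrow{d}(\Theta_\infty^j)_{j\le M}$ for all $M$, then $\nu_n\xrightarrow{d}\nu_\infty$ in the weak topology (Aldous, 1985, Proposition 7.20).

**(F2)** Equation (2.1) has a unique strong solution, since its drift is Lipschitz and $A_t$ has bounded derivatives (Kunita, 1990, Theorem 3.4.1). In particular, $\xi^0$ is a function of $\mathbb W$, and $\xi^1,\xi^2,\dots$ are conditionally i.i.d. given $\mathbb W$. A nonnegative definite matrix function with bounded second derivatives has a Lipschitz square root (Stroock and Varadhan, 1979, Theorem 5.2.3). Hence the law of $(\xi^0,\dots,\xi^M)$ is determined by its drift and brackets.

**(F3)** A continuous convex function of a Gaussian element of a separable Banach space has no atom, except possibly at its essential infimum (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). If a real statistic and its bootstrap version converge to the same atomless law, then bootstrap quantiles have asymptotically exact coverage (van der Vaart, 1998, Lemma 23.3).

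**(F4)** The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984).

We also need a standard consequence of Burkholder's inequality. Write $\|\cdot\|_p$ for the norm in $L^p(P)$.

**Lemma 1.** Let $g$ be a continuous process adapted to $(\mathcal F_s)$, with $E(g(s)\mid\mathcal F_{s-L})=0$ and $\|g(s)\|_p\le a$ for some $p\ge2$. Then

$$\Big\|\sup_{r\le u\le r'}\Big|\int_r^ug(s)\,ds\Big|\Big\|_p\le C_p\,a\sqrt{L(r'-r)} .$$

*Proof.* If $r'-r\le L$, use the triangle inequality. Otherwise write the integral as

$$\int_0^L\sum_{k\ge0}g(r+\theta+kL)\mathbf 1\{r+\theta+kL\le u\}\,d\theta .$$

For each $\theta$ the summands are martingale differences, and there are at most $2(r'-r)/L$ of them. Apply the inequalities of Burkholder and Minkowski. □

## Appendix B: Proofs of formal statements

**Proof of Theorem 1.** Until Step 5, the sample size is Poisson with mean $n$. Each observation carries independent, unnormalized weights $W^0=1,W^1,\dots,W^M$. For $j\ge1$ these are distributed as $\psi_1$, or as Poisson(1) in the multinomial case. Let $\hat v^j$ be the resulting fields. Put $m_{jk}=EW^jW^k$, so that $m_{jj}=m_j$ and $m_{jk}=1$ for $j\ne k$.

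In place of A2, Steps 1 and 2 and Lemmas 2 and 3 use only that $h\to0$ and that $\varepsilon$ is bounded by a positive power of $h$.

*Step 1: Straightening the flow.* Identify $\mathbb R^{d-1}$ with $v_0(x_0)^\perp$. Let $\Psi_h(r,y)$ be the position at time $r$ of the integral curve of $v_h$ from $x_0+y$, and put $U(r)=D\Psi_0(r,0)$. Then $U$ is invertible, $\dot U=JU$ and $Ue_1=\dot\gamma_0$. By injectivity of $\gamma_0$, the map $\Psi_0$ is bi-Lipschitz on $Q=[-3\delta,T+3\delta]\times\{|y|\le3\delta\}$ for some $\delta>0$.

Near the curve we have $\|v_h-v_0\|_{C^1}=O(h)$, $\|v_h\|_{C^2}=O(1)$, and $\nabla^kv_h=O(h^{1-k})$ for $k\ge1$. Grönwall's inequality gives the same three bounds for $\Psi_h$. In particular, $\Psi_h$ is uniformly bi-Lipschitz on $Q$ for small $h$.

Take a smooth cutoff $\chi$ supported in $Q$ and equal to one on $[-2\delta,T+2\delta]\times\{|y|\le2\delta\}$. Put $T'=T+\delta$ and

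$$\eta^j(z)=\chi(z)\,D\Psi_h(z)^{-1}(\hat v^j-v_h)(\Psi_h(z)),\qquad z=(r,y).$$

Let $\mathcal F_r$ be generated by all these fields on $\{z_1\le r\}$. Since $K$ has compact support, there is $\ell=C_0h$ such that the fields on $\{z_1\ge r+\ell\}$ are independent of $\mathcal F_r$.

Each $\eta^j$ is a compensated Poisson integral. A joint cumulant of order $i\ge2$ of the scaled derivatives $h^k\nabla^k\eta^j$, $k\ge0$, is therefore

$$O\big(nh^d(nh^{d+q})^{-i}\big)=O(\varepsilon^{2i-2}). \tag{B.1}$$

Thus these variables are centered, are $O(\varepsilon)$ in every $L^p$, and have third moments $O(\varepsilon^4)$. For fixed $c$, let

$$\Lambda^j(z)=\max_{k\le5}\ \sup_{|z'-z|\le ch}h^k|\nabla^k\eta^j(z')| .$$

Sobolev's inequality gives $\|\Lambda^j(z)\|_p\le C_{c,p}\,\varepsilon$. A union bound over $O(h^{-d})$ balls, with $p$ large, then gives $\sup|\eta^j|\xrightarrow{p}0$.

In the regression model, the covariance of $\hat v^j(x+hu)$ and $\hat v^k(x)$ is

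$$m_{jk}\varepsilon^2\int K(u+w)K(w)S(x-hw)\,dw .$$

In the gradient model the integrand is $\nabla K(u+w)\nabla K(w)^\top f(x-hw)$. Put $\tilde R_r(u)=U(r)^{-1}R_r(U(r)u)U(r)^{-\top}$. The Lipschitz property of $S$ and the bounds on $\Psi_h$ give

$$E\,\eta^j(z+hu)\eta^k(z)^\top=m_{jk}\varepsilon^2\{\tilde R_r(u)+O(h+|y|)\}, \tag{B.2}$$

uniformly in $u$, $y$ and $0\le r\le T'$. The same holds after one differentiation in $u$.

We take $C_0$ so large that $\tilde R_r(u)=0$ for $|u|\ge C_0$, and we set

$$\tilde A_r(u)=\int\tilde R_r(u+\theta e_1)\,d\theta=U(r)^{-1}A_r(U(r)u)U(r)^{-\top}.$$

*Step 2: A common clock.* In the new coordinates the $j$th curve solves $\dot z=e_1+\eta^j(z)$. We parametrize every curve by its first coordinate, so that all of them are adapted to $(\mathcal F_r)$.

Choose a smooth, compactly supported $\Gamma$ with $\Gamma(w)=w/(1+w_1)$ for $|w|\le1/2$, and put $F^j=\Gamma(\eta^j)$. Define $Y^j=(Y^j_1,y^j)$ by

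$$\frac{dY^j}{dr}=F^j(r,y^j(r))\ \text{ for }r>0,\qquad Y^j(r)=0\ \text{ for }r\le0 .$$

Suppose that $\sup|\eta^j|\le1/2$ and that $|Y^j|<\delta$ on $[0,T']$. Then $r\mapsto r-Y_1^j(r)$ has derivative $1/(1+\eta_1^j)>0$. If $r^j(t)$ is its inverse, differentiation shows that

$$\hat\gamma^j(t)=\Psi_h\big(te_1+Y^j(r^j(t))\big),\qquad r^j(t)=t+Y_1^j(r^j(t)),\qquad 0\le t\le T. \tag{B.3}$$

Since $\Gamma$ is bounded, $y^j(r)$ lies within $O(h)$ of $y^j(r-ch-\ell)$. The latter is independent of the fields on $\{z_1\ge r-ch\}$. Hence, for all fixed $c$ and $p$,

$$\|\Lambda^j(r,y^j(r))\|_p\le C_{c,p}\,\varepsilon. \tag{B.4}$$

*Step 3: Expansion.* Define

$$I^j(r)=\frac1\sigma\int_0^r\eta^j(s,y^j(s-\ell))\,ds,\qquad C^{jk}(r)=m_{jk}\int_0^r\tilde A_s\Big(\frac{Y^j(s)-Y^k(s)}h\Big)ds .$$

Lemmas 2 and 3 below, together with A2, show that $(I,C)$ is tight and that, uniformly on $[0,T']$,

$$Y^j=\sigma I^j+m_j\varepsilon^2U^{-1}B+o_P(\sigma). \tag{B.5}$$

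In particular $\|Y^j\|=O_P(\sigma+\varepsilon^2)$, and (B.3) holds with probability tending to one.

Now $|r^j(t)-t|\le\|Y^j\|$, the process $I^j$ is tight, and $U^{-1}B$ is Lipschitz. So (B.5) gives $Y^j(r^j(t))=Y^j(t)+o_P(\sigma)$ uniformly in $t$. Linearizing $\Psi_h$ in (B.3), with $U(t)$ in place of $D\Psi_h(t,0)$, costs $O(h\|Y^j\|+\|Y^j\|^2)=o_P(\sigma)$. Therefore

$$\frac{\hat\gamma^j-\gamma_h}\sigma-m_j\lambda_nB=UI^j+o_P(1). \tag{B.6}$$

*Step 4: Identifying the limit.* Pass to a subsequence along which $(I,C)$ converges. By Skorokhod's representation, we may assume that it converges almost surely, together with the normalized remainders in (B.5). Denote the limit by $(\bar I,\bar C)$. By Lemma 3, $\bar I$ is a continuous martingale with brackets $\bar C$.

Suppose first that $\lambda<\infty$, and put $\xi^j=m_j\lambda B+U\bar I^j$. By (B.5), $Y^j/h\to\lambda U^{-1}\xi^j$. Hence $\xi^j$ has drift $J\xi^j+m_j\lambda b$, and

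$$d\langle\xi^j,\xi^k\rangle=m_{jk}A_t(\lambda(\xi^j-\xi^k))\,dt .$$

These are the drift and brackets of (2.1), so (F2) proves (b). Part (a) is the case $\lambda=0$. The martingale driving $N^j$ has the deterministic bracket $\int A_t(0)\,dt$, so $N^j$ has the law of $Z$.

Suppose next that $\lambda=\infty$. Fix $j\ne k$ and put $H=e_2^\top(\bar I^j-\bar I^k)$. The scalar covariance kernel $a_s(u)=e_2^\top\tilde A_s(u)e_2$ satisfies $|a_s(u)|\le a_s(0)$. Also $a_s(0)>0$, because $U^{-\top}e_2$ is normal to $\dot\gamma_0$. Consequently

$$d\langle H\rangle\ge(m_j+m_k-2)\,a_s(0)\,ds\ge\tau^2a_s(0)\,ds .$$

By the occupation times formula, almost surely $H(s)\neq0$ for almost every $s$. At any such $s$, (B.5) gives

$$\frac{e_2^\top(Y^j-Y^k)(s)}h=\lambda_n\big\{H(s)+\lambda_n(m_j-m_k)e_2^\top U(s)^{-1}B(s)+o(1)\big\}.$$

This diverges in absolute value, whether or not the middle term is zero. The integrand of $C^{jk}$ therefore vanishes at $s$ for large $n$, and dominated convergence gives $\bar C^{jk}=0$. Since $\bar C^{jj}=m_j\int\tilde A_s(0)\,ds$, Lévy's characterization shows that the $U\bar I^j$ are independent and distributed as $\sqrt{m_j}Z$. This proves (c).

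*Step 5: Removing the Poisson sample size.* In the Poisson model there is $\delta_n\to0$ such that all $M+1$ curves stay within $\delta_n$ of $\gamma_0$ with probability tending to one. Let $\mathcal N_n$ be the $2(\delta_n+h)$-neighborhood of the image of $\gamma_0$. Since $d\ge2$, this image is Lebesgue null, so $p_n=P(X\in\mathcal N_n)\to0$.

By (F4), the observations in $\mathcal N_n$ under the two models can be coupled to agree with probability at least $1-p_n$. Suppose there are $k$ of them. One multinomial resample gives them a total weight $\mathrm{Bin}(n,k/n)$, allocated uniformly. Independent Poisson(1) weights give a total $\mathrm{Poisson}(k)$, allocated in the same way. By (F4) again, the weighted observations in $\mathcal N_n$ can be coupled to agree with probability at least $1-(M+1)p_n$. Uniqueness for ordinary differential equations then makes all the curves agree with probability tending to one.

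Finally, division by $\bar\psi$ changes time by a factor $1+O_P(n^{-1/2})$. Assumption A1 persists on a slightly longer interval, on which the speeds of the curves are $O_P(1)$. The effect is thus $O_P(n^{-1/2})=o_P(\sigma)$. □

**Lemma 2.** Uniformly on $[0,T']$,
$$Y^j=\sigma I^j+m_j\varepsilon^2U^{-1}B+O_P(\varepsilon^4)+o_P(\sigma).$$

*Proof.* We drop the index $j$. Let $\phi_{s,r}$ be the flow of the equation for $y$. Define $G_0=F$ and

$$G_{k+1}(r,y)=G_k\big(r,\phi_{r-(k+1)\ell,\,r-k\ell}(y)\big)-G_k(r,y).$$

For $r\ge4\ell$, telescoping gives

$$F(r,y(r))=\sum_{k=0}^3G_k\big(r,y(r-(k+1)\ell)\big)+G_4\big(r,y(r-4\ell)\big). \tag{B.7}$$

The field $G_k(r,\cdot)$ depends only on $\eta$ at first coordinates in $[r-k\ell,r]$. It is therefore independent of $\mathcal F_{r-(k+1)\ell}$.

For $k\le4$ and $c$ large, $G_k(z)$ is a bounded functional of the rescaled field $u\mapsto\eta(z+hu)$, $|u|\le c$. This functional does not depend on $n$ or $z$. Replace $\eta$ by $\theta\eta$. Both $F$ and $\phi-\mathrm{id}$ vanish at $\theta=0$, so by induction $G_k$ is $\theta^{k+1}$ times a smooth function of $(\theta,y)$.

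Let $P_{ki}$ be the coefficient of $\theta^i$ in its Taylor expansion. It is a finite sum of iterated integrals, over bounded sets, of products of $i$ scaled derivatives of $\eta$. We claim that

$$\Big|G_k(z)-\sum_{i=k+1}^\nu P_{ki}(z)\Big|\le C\Lambda(z)^{\nu+1},\qquad k\le\nu\le4. \tag{B.8}$$

If $\Lambda\le1$, apply Taylor's theorem to the field $\eta/\Lambda$ at $\theta=\Lambda$. The first five $\theta$-derivatives are uniformly bounded, by smooth dependence of solutions on parameters. If $\Lambda>1$, use $|G_k|\le C$ and $|P_{ki}|\le C\Lambda^i$. This proves the claim.

The terms of degree at most two are

$$P_{01}=\eta,\qquad P_{02}=-\eta_1\eta,\qquad P_{12}(r,y)=\sum_{i=2}^d\partial_i\eta(r,y)\int_{r-\ell}^r\eta_i(s,y)\,ds .$$

Let $\mu_k(z)=EG_k(z)$. The centered fields $G_0-\eta-\mu_0$ and $G_k-\mu_k$, $1\le k\le3$, are $O(\varepsilon^2)$ in $L^2$. By Lemma 1, they contribute $O_P(\varepsilon^2\sqrt h)$ to the integral of (B.7). By (B.4) and (B.8), $G_4$ contributes $O_P(\varepsilon^5)$. The interval $[0,4\ell]$ contributes $O_P(\varepsilon h)$ to $Y$ and to $\sigma I$. Thus

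$$Y(r)=\sigma I(r)+\sum_{k=0}^3\int_{4\ell}^{r\vee4\ell}\mu_k\big(s,y(s-(k+1)\ell)\big)\,ds+O_P(\varepsilon^5)+o_P(\sigma). \tag{B.9}$$

Since $\mu_k=O(\varepsilon^2)$, and $\|I\|=O_P(1)$ by Lemma 1, we get $\|Y\|=O_P(\sigma+\varepsilon^2)$.

Now use (B.8) with $\nu=3$. Third moments are $O(\varepsilon^4)$, so up to errors $O(\varepsilon^4)$ we have $\mu_0=EP_{02}$, $\mu_1=EP_{12}$ and $\mu_2=\mu_3=0$. By (B.2), up to errors $O(\varepsilon^2(h+|y|))$,

$$EP_{02}=-m\varepsilon^2\tilde R_r(0)e_1=m\varepsilon^2\int_0^\infty\partial_1\tilde R_r(\theta e_1)e_1\,d\theta,\qquad EP_{12}=m\varepsilon^2\sum_{i=2}^d\int_0^\infty\partial_i\tilde R_r(\theta e_1)e_i\,d\theta .$$

The sum of these main terms is

$$m\varepsilon^2\int_0^\infty(\operatorname{div}\tilde R_r)(\theta e_1)\,d\theta=m\varepsilon^2U(r)^{-1}\int_0^\infty(\operatorname{div}R_r)(\theta\dot\gamma_0(r))\,d\theta .$$

A smooth, compactly supported radial function $g$ satisfies $\int_0^\infty\nabla g(\theta v)\,d\theta=-g(0)v/|v|^2$. If $q=0$, then $\operatorname{div}R_r=S\nabla\rho$ and $\rho(0)=\int K^2$. If $q=1$, then $\operatorname{div}R_r=f\nabla(-\Delta\rho)$ and $-\Delta\rho(0)=\int|\nabla K|^2$. In both cases the last integral equals $b(r)$.

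Substitute into (B.9), using $\int_0^rU^{-1}b=U(r)^{-1}B(r)$ and $\varepsilon^2(h+\|Y\|)=O_P(\varepsilon^4)+o_P(\sigma)$. □

**Lemma 3.** The family $(I^j,C^{jk})_{j,k\le M}$ is tight in the uniform topology on $[0,T']$. In every subsequential limit $(\bar I,\bar C)$, the process $\bar I$ is a continuous martingale in the filtration generated by the limit, and $\langle\bar I^j,\bar I^k\rangle=\bar C^{jk}$.

*Proof.* The process $g^j(s)=\eta^j(s,y^j(s-\ell))$ has conditional mean zero given $\mathcal F_{s-\ell}$. By Lemma 1, $\|I^j(r')-I^j(r)\|_p\le C_p|r'-r|^{1/2}$ for all $p\ge2$. The $C^{jk}$ are uniformly Lipschitz. Tightness follows.

Fix $r<r'$ and put $\Delta^j=I^j(r')-I^j(r+3\ell)$. This differs from $I^j(r')-I^j(r)$ by $O(\sqrt h)$ in every $L^p$, and $E(\Delta^j\mid\mathcal F_r)=0$. Moreover,

$$E(\Delta^j\Delta^{k\top}\mid\mathcal F_r)=\sigma^{-2}\iint_{[r+3\ell,r']^2}E\big(g^j(s')g^k(s)^\top\mid\mathcal F_r\big)\,ds'\,ds .$$

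The integrand vanishes when $|s-s'|\ge\ell$. When $|s-s'|<\ell$, replace the two spatial arguments by $y^j(s-2\ell)$ and $y^k(s-2\ell)$. By (B.4), they move by $O(\varepsilon h)$ in every $L^p$, and the product changes by $O(\varepsilon^3)$ in $L^1$. By (B.2), the conditional mean of the new product given $\mathcal F_{s-2\ell}$ is

$$m_{jk}\varepsilon^2\Big\{\tilde R_s\Big(\frac{s'-s}h,\frac{(y^j-y^k)(s-2\ell)}h\Big)+O(h+\|Y^k\|)\Big\}.$$

Integrate over $s'$ and use $\sigma^2=\varepsilon^2h$. Values of $s$ within $\ell$ of the endpoints contribute $O(h)$. The function $\tilde A_s$ is Lipschitz and does not depend on $u_1$, so the time $s-2\ell$ may be changed back to $s$ at a cost $O(\varepsilon)$. Also $E\|Y^k\|\to0$, since $\|Y^k\|$ is bounded and tends to zero in probability. We obtain

$$E\big(\Delta^j\Delta^{k\top}-C^{jk}(r')+C^{jk}(r)\mid\mathcal F_r\big)\to0\quad\text{in }L^1 .$$

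Multiply this relation, and the one for $\Delta^j$, by a bounded continuous function of $(I,C)$ restricted to $[0,r]$. Take expectations and pass to the limit, which the moment bounds permit. □

**Proof of Theorem 2.** Suppose that $\lambda_n\to\lambda<\infty$. By Theorem 1, (F1) and (F2), the bootstrap law converges in distribution to $\mathcal L((\xi^1-\xi^0)/\tau\mid\mathbb W)$. For $\lambda=0$ this is the law of $Z$, which proves consistency.

Let $0<\lambda<\infty$. We claim that it is impossible to have

$$A_t(\lambda(\xi^1-\xi^0)(t))=A_t(0)\quad\text{for all }t,\text{ almost surely.} \tag{B.10}$$

Otherwise $N^1-N^0$ would have zero bracket, and hence would vanish. Then $\xi^1-\xi^0=\tau^2\lambda B+\tau Z^1$. The normal component of $Z^1(T)$ is a nondegenerate Gaussian vector, so the left side of (B.10) would be zero at time $T$ with positive probability. This contradicts $A_T(0)\ne0$.

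If the limiting measure were constant, then $\xi^1-\xi^0$ would be independent of $\xi^0$. Their bracket $\int\{A_t(\lambda(\xi^1-\xi^0))-A_t(0)\}\,dt$ would then vanish, which is (B.10). So the measure is not constant.

It remains to prove necessity. Consistency implies that, unconditionally,

$$\frac{\hat\gamma^1-\hat\gamma^0}{\tau\sigma}-\lambda_nB\xrightarrow{d}Z .$$

Suppose that $\lambda_n\to\lambda>0$ along a subsequence. If $\lambda<\infty$, Theorem 1 gives a limit with bracket

$$\int\Big[A_t(0)+2\tau^{-2}\{A_t(0)-A_t(\lambda(\xi^1-\xi^0))\}\Big]dt .$$

Equality in law with $Z$ would force (B.10). If $\lambda=\infty$ and $\tau\ne1$, the sequence is $(\tau-1)\lambda_nB+O_P(1)$, which is not tight. If $\lambda=\infty$ and $\tau=1$, its limit $Z^1+N^1-N^0$ has the law of $\sqrt3Z$. Each case is a contradiction. □

**Proof of Theorem 3.** The essential infimum of $\|Z\|$ is zero, and $P(Z=0)=0$. So (a) follows from Theorem 2 and (F3).

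If $\lambda_n\to\infty$, Theorem 1 gives

$$\|\hat\gamma^0-\gamma_h\|=\varepsilon^2(\|B\|+o_P(1)),\qquad\hat c_\alpha=\varepsilon^2(\tau\|B\|+o_P(1)).$$

This proves (b).

For (c), let $e=B(t_*)/\|B\|$ and $s^2=\operatorname{Var}(e^\top Z(t_*))$. The maps

$$L_n(g)=\|\lambda_nB+g\|-\lambda_n\|B\|$$

are 1-Lipschitz. They converge pointwise to $g\mapsto e^\top g(t_*)$, because the maximizers of $|\lambda_nB+g|$ tend to $t_*$. Put

$$\Xi^0=\frac{\|\hat\gamma^0-\gamma_h\|}\sigma-\lambda_n\|B\|,\qquad \Xi^j=\frac{\|\hat\gamma^j-\hat\gamma^0\|}\sigma-\lambda_n\|B\|\quad(j\ge1).$$

By Theorem 1(c), these converge jointly to $s\zeta_0$ and $s(\sqrt2\zeta_j-\zeta_0)$, where the $\zeta_j$ are independent standard normal variables.

The variables $\Xi^j+\Xi^0$, $j\ge1$, are conditionally i.i.d. given the data, and their limits are i.i.d. $N(0,2s^2)$. By (F1), their conditional law converges to $N(0,2s^2)$ in probability. The conditional $(1-\alpha)$-quantile of $\Xi^1$ is therefore $\sqrt2\,sz_{1-\alpha}-\Xi^0+o_P(1)$. Hence

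$$\mathrm{cov}_n=P\big(2\Xi^0\le\sqrt2\,sz_{1-\alpha}+o_P(1)\big)\to\Phi(z_{1-\alpha}/\sqrt2).\qquad\square$$

**Proof of Theorem 4.** By the implicit function theorem, the hyperplane is a graph over $y$ in the chart $\Psi_h$, near $(t_1,0)$. Let $g_h(y)$ be its point above $y$. Then $g_h\to g_0$ in $C^1$, the derivative $Dg_0(0)$ has rank $d-1$, and $g_h(0)=\pi(\gamma_h)$.

In the Poisson model, (B.3) gives $\pi(\hat\gamma^j)=g_h(y^j(\hat r^j))$ for some $\hat r^j\xrightarrow{p}t_1$. Since $U^{-1}B$ is parallel to $e_1$, the drift in (B.5) does not affect $y^j$. Write $I^j_\perp$ for the last $d-1$ coordinates of $I^j$. Then

$$\Pi^j:=\frac{\pi(\hat\gamma^j)-\pi(\gamma_h)}\sigma=Dg_0(0)I^j_\perp(t_1)+o_P(1).$$

By Steps 4 and 5 above, the $\Pi^j$ converge to independent centered Gaussian vectors of rank $d-1$, also in the original model. By (F1), the conditional law of $\Pi^1$ converges in probability to such a Gaussian law. Convergence to a nondegenerate Gaussian law is uniform over half-spaces, so $P^*(\Pi^{0\top}\Pi^1\ge0)\xrightarrow{p}1/2$.

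If the ball misses $\pi(\gamma_h)$, then $P^*(|\Pi^1-\Pi^0|\le|\Pi^0|)\ge1-\alpha>1/2$. But $|\Pi^1-\Pi^0|\le|\Pi^0|$ implies $\Pi^{0\top}\Pi^1\ge0$. So the probability of a miss tends to zero. □

**Proof of Theorem 5.** The hypotheses give $\varepsilon\le h^{a/2}$ for large $n$, and $\sigma=o(\varepsilon^4)$. Thus (B.3) and (B.9) hold, and the coupling of Step 5 allows us to work in the Poisson model.

Here $\gamma_h=\gamma_0$, $\Psi_h(z)=x_0+z$ and $b=-\kappa_2(1+\omega^2)e_1$. The fields are stationary near the curve, so each $\mu_k$ is constant there. Let $\mu=\mu_0+\dots+\mu_3$, $m=EW^2$ and $m'=EW^3$.

A cumulant of order $i$ in (B.1) is now exactly $\varepsilon^{2i-2}EW^i$ times a polynomial in $\omega$ that does not depend on $n$. By (B.8) with $\nu=4$,

$$\mu=m\varepsilon^2b+\varepsilon^4(m^2w_2+m'w_3)+O(\varepsilon^5),$$

where the vectors $w_2$ and $w_3$ are polynomials in $\omega$.

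We evaluate them at $\omega=0$. In that case $\eta$ is parallel to $e_1$, so $G_k=0$ for $k\ge1$, and

$$\mu=E(-\eta_1^2+\eta_1^3-\eta_1^4)\,e_1+O(\varepsilon^5).$$

Hence $w_2=-3\kappa_2^2e_1$ and $w_3=\kappa_3e_1$ at $\omega=0$.

For fixed $\omega>0$, (B.9) gives $Y(r)=r\mu+o_P(\varepsilon^4)$. Then (B.3) gives $r(t)=t(1+e_1^\top\mu)+o_P(\varepsilon^2)$. With $w=w_2+(e_1^\top b)b$, we conclude that

$$\hat\gamma^j(t)-\gamma_0(t)=t\{m\varepsilon^2b+\varepsilon^4(m^2w+m'w_3)\}+o_P(\varepsilon^4)$$

uniformly in $t$. The pair $(m,m')$ equals $(1,1)$ for $j=0$ and $(2,5)$ for $j=1$. Since $b$ is a negative multiple of $e_1$,

$$\|\hat\gamma^1-\hat\gamma^0\|-\|\hat\gamma^0-\gamma_0\|=-T\varepsilon^4\{e_1^\top(2w+3w_3)+o_P(1)\}.$$

At $\omega=0$ we have $w=-2\kappa_2^2e_1$, so $-e_1^\top(2w+3w_3)=4\kappa_2^2-3\kappa_3$. When this is nonzero, its sign persists for small $\omega>0$. It is then also the sign of $\hat c_\alpha-\|\hat\gamma^0-\gamma_0\|$, with probability tending to one. □

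**Proof of Theorem 6.** It suffices to consider subsequences along which $\lambda_n\to\lambda\in[0,\infty]$. Let $\mathcal G$ be generated by $\mathbb W$ if $\lambda<\infty$, and by $N^0$ otherwise. Apply Theorem 1 and (F1) to disjoint pairs of replicates. The conditional law of $D^*/\sigma-\lambda_nB$ converges in distribution to the law, given $\mathcal G$, of

$$\frac{Z^1-Z^2}{\sqrt2}+\Big\{\frac{N^1-N^2}{\sqrt2\,\tau}+\frac{N^1-N^0}{\tau^2}+\frac{Z^1}\tau\Big\}.$$

The first term is independent of $\mathcal G$ and has the law of $Z$. The term in braces has expected norm at most $(3+\sqrt2)E\|Z\|/\tau$. On the other hand, $(\hat\gamma^0-\gamma_h)/\sigma-\lambda_nB\xrightarrow{d}Z$. Since $d_{BL}$ is bounded and invariant under common translations, the inequality follows. A diagonal argument gives the statement for $\tau_n\to\infty$.

For coverage, again let $\lambda_n\to\lambda$. The 1-Lipschitz maps $L_n$ converge pointwise to a convex map $L$. Both $\|\hat\gamma^0-\gamma_h\|/\sigma-\lambda_n\|B\|$ and, conditionally, $\|D^*\|/\sigma-\lambda_n\|B\|$ converge in law to $L(Z)$.

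In the regression model, the support of $Z$ consists of all continuous paths starting at zero. If $\lambda<\infty$, the essential infimum of $L(Z)$ is attained only at $Z=-\lambda B$, an event of probability zero. If $\lambda=\infty$, then $L(-cB)=-c\|B\|$ for all $c>0$, so the essential infimum is $-\infty$. In either case (F3) shows that $L(Z)$ is atomless and that the coverage tends to $1-\alpha$. □

## References

Aldous, D. J. (1985). Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII. Lecture Notes in Mathematics* **1117** 1–198. Springer.

Arias-Castro, E. and Qiao, W. (2026). Confidence bands for the gradient lines of a density function. arXiv:2606.14087.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* **95** 473–480.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Bootstrapping density-weighted average derivatives. *Econometric Theory* **30** 1135–1164.

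Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* **86** 955–995.

Chang, X., Hu, Q. and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

Davydov, Y. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Gu, Y., Komorowski, T. and Ryzhik, L. (2018). Fluctuations of random semi-linear advection equations. arXiv:1802.00302.

Kesten, H. and Papanicolaou, G. C. (1979). A limit theorem for turbulent diffusion. *Communications in Mathematical Physics* **65** 97–128.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Annals of Statistics* **35** 1576–1607.

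Kraichnan, R. H. (1968). Small-scale structure of a scalar field convected by turbulence. *Physics of Fluids* **11** 945–953.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

Oh, S. and Sakhanenko, L. (2026). Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wei, S. and Panaretos, V. M. (2018). Empirical evolution equations. *Electronic Journal of Statistics* **12** 249–276.
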